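# Value Iteration on Deterministic MDPs Is Polylogarithmic on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Madani proved that value iteration converges to an optimal cycle of an $n$-state deterministic Markov decision process in $\Theta(n^2)$ iterations, and observed much faster convergence on random sparse graphs. We replace $n$ in the upper bound by a parameter $K\le n$ that measures how many edges a best path can have. We then show that $K$ is polylogarithmic on Madani's random graphs. The expected number of iterations on these graphs, from the worst initial values, is $O(\log^{30}n)$ and $\Omega(\log^2 n/\log\log n)$. We also determine the worst case asymptotically. For every discount factor it is $(1+o(1))n^2$, both for convergence and for the first appearance of an optimal cycle.

## 1 Introduction

A deterministic Markov decision process (DMDP) is a directed graph with rewards on its edges. Under the average reward criterion, the central task is to find a cycle of highest mean. Value iteration can need pseudo-polynomial time to reach an optimal policy. Madani [Mad02] showed that it nevertheless settles on an optimal *cycle* within $O(n^2)$ iterations from any initial values, and that this order is attained. His experiments on random graphs of out-degree two suggested a polylogarithmic number of iterations. To our knowledge, no such bound has been proved.

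We show that value iteration converges in fewer than $(\ell+1)K$ iterations, where $\ell$ is the length of a longest optimal cycle and $K$ is the *shortcut length* of the graph (Theorem 3.3). Since $\ell\le K\le n$, this contains Madani's upper bound.

Our main result applies this bound to the random graphs of those experiments. Let $T(G)$ be the convergence time on $G$ from the worst initial values. We prove (Theorems 4.6 and 4.10)

$$\Omega\!\left(\frac{\log^2 n}{\log\log n}\right)\;\le\;\mathbb E\,T(G)\;\le\;O(\log^{30}n).$$

Thus unmodified value iteration is exponentially faster on average than the quadratic bound, even if an adversary picks the initial values after seeing the graph. In this setting a logarithmic bound is false.

We also find the leading constant in the worst case. There are graphs on which no optimal cycle appears for $n^2-O(n^{3/2})$ iterations (Theorem 3.4). Theorems 3.3 and 3.4 hold for every discount factor. In particular, $O(n^2)$ iterations give an exactly optimal cycle in a discounted DMDP, where [Mad02] asked for an approximately optimal one.

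Section 2 gives definitions and reviews earlier work. Section 3 treats arbitrary graphs, and Section 4 treats random graphs. Section 5 describes what remains open.

## 2 Preliminaries

Let $G=(V,E,r)$ be a directed graph with $n$ vertices, each having an out-edge, and with real rewards $r(e)$. Walks may be empty, and $|W|$ is the number of edges of $W$. A *simple path* repeats no vertex. We write
$$R_\lambda(W)=\sum_{e\in W}(r(e)-\lambda),$$
and let $\mu^*$ be the highest mean reward of a cycle.

Fix a discount factor $\beta\in(0,1]$. For $\beta=1$, a cycle is *optimal* if its mean is $\mu^*$. For $\beta<1$, it is optimal if it belongs to an optimal discounted policy. From any initial values $x^{(0)}$, value iteration computes

$$x_u^{(t)}=\max_{u\text{-}v\text{ edge }e}\big(r(e)+\beta x_v^{(t-1)}\big),\qquad t\ge1.\tag{1}$$

The chosen edges form the policy $\pi_t$. As in [Mad02], ties are broken *lazily*: a vertex keeps its previous edge whenever that edge attains the maximum. A run has *converged by iteration $t$* if some optimal cycle lies in all of $\pi_t,\pi_{t+1},\dots$. Let $T(G)$ be the least $t$ by which every run, from every initial vector, has converged.

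The *value* of a walk $e_1\cdots e_t$ ending at $z$ is $\sum_i\beta^{i-1}r(e_i)+\beta^tx_z^{(0)}$. By induction, $x_u^{(t)}$ is the highest value of a $t$-edge walk from $u$. We call the maximizers *best walks*. An edge attains the maximum in (1) exactly when it begins a best walk. The *history walk* of $u$ at iteration $t$ starts at $u$ and follows $\pi_t,\pi_{t-1},\dots,\pi_1$ for one step each. It is a best walk.

For $\beta=1$, the closest worst-case results come from max-plus algebra. On an optimal cycle of length $\ell$, the sequence $x_u^{(t)}-t\mu^*$ is periodic after $(n-1)\ell$ steps [Nac97], and after $(n-1)^2+1$ steps [MNSS14]. Other bounds use the longest path and the longest cycle of the graph [CFN12, MNS14]. All these quantities are polynomially large on sparse random graphs. Loff and Skomra [LS26] prove smoothed polynomial bounds for variants of value iteration, even in two-player games.

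The optimal cycle itself has been studied on the complete graph with exponential weights. There its length is either bounded or of order $\log^3n$ [MW13, DSW15]. Long paths of extreme mean in that model are studied in [Din13, AH25].

## 3 Convergence of Value Iteration in Terms of Shortcuts

We first replace rewards by nonnegative costs. We then show that a long walk from an optimal cycle can be shortened by a multiple of the cycle's length, and that the saved steps can be spent on the cycle at no loss.

For $\beta<1$, let $h$ be the optimal value function and put $\mu=0$. For $\beta=1$, put $\mu=\mu^*$ and let $h(u)$ be the maximum of $R_{\mu^*}$ over walks from $u$. The *cost* of a $u$-$v$ edge $e$ is
$$c(e)=h(u)+\mu-r(e)-\beta h(v)\ge0.$$
In both cases, a cycle is optimal exactly when all its edges have cost zero.

For $W=e_1\cdots e_t$, put $c(W)=\sum_i\beta^{i-1-t}c(e_i)$. Then

$$c(W_1W_2)=\beta^{-|W_2|}c(W_1)+c(W_2).\tag{2}$$

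If $W$ goes from $u$ to $z$, its *loss* is $c(W)+h(z)-x_z^{(0)}$. By telescoping, its value is $h(u)+t\mu-\beta^t\,\mathrm{loss}(W)$. So the best walks are those of least loss for their start and length.

A *shortcut* of $W$ is a walk with the same endpoints, fewer edges and no greater cost. It is *strict* if its cost is smaller. For $\beta=1$, smaller cost means larger $R_{\mu^*}$. The *shortcut length* $K$ is the least $k\ge1$ such that every simple path with $k$ edges has a strict shortcut. No simple path has $n$ edges, so $K\le n$.

**Lemma 3.1**

*(a) Replacing a subwalk of $W$ by a (strict) shortcut gives a (strict) shortcut of $W$.*

*(b) Every walk with $K$ edges has a shortcut. It has a strict one unless it contains an optimal cycle.*

*(c) Every optimal cycle has at most $K$ edges.*

**Proof.** Part (a) follows from (2), since costs are nonnegative and $\beta\le1$.

For (b), a walk that is not a simple path has a cycle as a subwalk. The empty walk is a shortcut of this cycle, and is strict unless the cycle is optimal.

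For (c), a longer optimal cycle would contain a simple path with $K$ edges and cost zero. Such a path has no strict shortcut. □

The next proof applies to shortcuts a pigeonhole argument that Hartmann and Arguelles [HA99] used for removing cycles.

**Lemma 3.2** *If $C$ is an optimal cycle and $t\ge|C|K$, then every edge of $C$ attains the maximum in (1) at iteration $t$.*

**Proof.** Take a best $t$-edge walk from $u\in C$, and mark $|C|$ consecutive blocks of $K$ edges in it. Block $i$ has a shortcut that saves $s_i\ge1$ edges. Two of the $|C|+1$ partial sums of the $s_i$ agree modulo $|C|$. Hence some nonempty set of these shortcuts saves $j|C|$ edges, with $j\ge1$.

Apply these shortcuts and prepend $j$ laps of $C$. The length and endpoints are unchanged. By Lemma 3.1(a) and (2), the cost has not increased. So we have a best walk that starts along $C$. □

The last step follows the history walk argument of [Mad02, Lemmas 3.6 and 3.7].

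**Theorem 3.3** *Let $\ell$ be the largest length of an optimal cycle. For every $\beta\in(0,1]$,*
$$T(G)<(\ell+1)K\le K(K+1)\le n(n+1).$$

**Proof.** Put $t=\ell K+K-1$ and fix an optimal cycle $C$. Consider walks of all lengths that start on $C$. By Lemma 3.1, their least loss is attained by a walk with fewer than $K$ edges. Extend this walk backwards along $C$ until it has $t$ edges, and call its new start $u$. Its loss is unchanged.

The history walk of $u$ at iteration $t$ therefore also has this least loss, so it has no strict shortcut. By Lemma 3.1, its first $K$ edges contain an optimal cycle. Each edge of that cycle was chosen at some iteration between $\ell K$ and $t$. By Lemma 3.2 and laziness, none of these edges is given up afterwards. □

### 3.1 The Worst Case

In Madani's example the optimal cycle has about $n/3$ vertices, so by Theorem 3.3 it needs at most about $n^2/3$ iterations. Our example modifies Wielandt's graph, a cycle with one chord. We use about $\sqrt n$ chords, arranged so that one of them is preferred at every iteration.

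**Theorem 3.4** *For every $\beta\in(0,1]$ and $n\ge25$, there are an $n$-vertex graph of out-degree at most two and initial values for which none of the first $n^2-O(n^{3/2})$ policies contains an optimal cycle, however ties are broken.*

**Proof.** Let $s=\lfloor\sqrt n\rfloor$, $k=s-2$ and $\ell=ks+1$. The graph consists of:

- a cycle $C$: $0\to1\to\dots\to\ell-1\to0$, with zero rewards;
- a path $p_1\to\dots\to p_s\to 2s+1$, with zero rewards;
- *chords* $i\to p_{i+1}$ of reward $-(2/\beta)^i$, for $0\le i<s$.

Each remaining vertex has a single zero-reward edge to $0$ and plays no role. The only optimal cycle is $C$.

Give vertex $i$ the *phase* $i$, and give $p_i$ the phase $i+s$. Modulo $\ell$, a chord advances the phase by $s+1$, and every other edge advances it by $1$. As $\gcd(s,\ell)=1$, each phase is congruent to $qs$ for a unique $0\le q<\ell$. A vertex of that phase gets the initial value $Mq$, where $M$ is large.

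Let $1\le t\le(\ell-1-k)(\ell-s)-s$. This upper limit is $n^2-O(n^{3/2})$. Rounding $t\bmod\ell$ up to a multiple of $s$ gives $0\le i<s$ and $0\le q\le k$ with $i+t\equiv qs\pmod\ell$. We show that every best $t$-edge walk from $i$ starts with a chord.

After $j$ edges, $a$ of them chords, the unreduced phase is $i+j+as$. A walk takes at most one chord in each lap of the phase. Its $(a+1)$st chord is therefore preceded by at least $a(\ell-s)-i$ edges. For $a\ge1$, equality holds on the walk $W^*$ that takes every chord it meets.

It follows that a $t$-edge walk has $b\le\ell-1-k$ chords, and so ends at a vertex of initial value $M(q+b)$. For large $M$, every best walk has as many chords as possible.

Suppose a walk takes no chord in its first lap. Then its $a$th chord is preceded by at least $a\ell-(a-1)s-i$ edges, and so comes later than the $(a+1)$st chord of $W^*$. Such a walk has fewer chords than $W^*$ and is not best.

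Suppose instead that it takes the chord at $i'>i$ in its first lap. Taking the chord at $i$ reaches $p_{i'+1}$ at the same time, with discounted reward $-(2/\beta)^i$ in place of $-2^{i'-i}(2/\beta)^i$. So this walk is not best either.

Hence $\pi_t$ uses the chord at $i$ and does not contain $C$. □

## 4 Convergence on Random Graphs

From now on $\beta=1$. Fix an integer $d\ge2$ and an atomless distribution on $[0,1]$, and let $r$ denote a sample from it. Each vertex has $d$ out-edges. Each edge has a head uniform among the other $n-1$ vertices and a reward distributed as $r$, all independently. The experiments in [Mad02] use $d=2$ and uniform rewards. The optimal cycle is almost surely unique.

Put $L=\ln n$ and $\delta=L^{-3}$, and take $n$ large. Implied constants may depend on $d$ and on the distribution.

The upper bound has two steps. A beam search finds walks of high mean, which bounds $\mu^*$ from below. A counting argument then shows that every long simple path has a smaller mean. Since distances are $O(L)$, such a path has a strict shortcut.

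### 4.1 Exploring the Graph

To *expand* a vertex is to reveal its out-edges one at a time. Their heads, and the start of the search, are *discovered*. The logarithmic diameter of these graphs is known [ABP20]. We include a proof because we need the failure probability.

**Lemma 4.1**

*(a) For fixed $u$, with probability $1-O(n^{-3})$, breadth-first search from $u$ stopped after $O(L^6)$ expansions leaves at least $L^6$ discovered, unexpanded vertices, all within distance $O(\ln L)$ of $u$. We call them the seeds of $u$.*

*(b) With probability $1-O(n^{-2})$, all finite distances in $G$ are $O(L)$.*

**Proof.** Since $e^{d-1}>d$, there is $\alpha\in(1-1/d,1)$ with $1-e^{-d\alpha}>\alpha$. By concavity, there is $\varepsilon\in(0,1/2)$ with $1-e^{-da}\ge(1+2\varepsilon)a$ for $0\le a\le\alpha$.

Let $N_k$ be the number of vertices discovered after $k$ expansions. If the search dies out, continue it with dummy edges from $u$. We claim that, with probability $1-O(n^{-3})$,
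$$N_k\ge(1+\varepsilon)k\qquad\text{for all }1\le k\le\alpha n.$$

We always have $N_1\ge2$. A failure at $k\ge2$ requires at least $j=\lfloor k/2\rfloor+2\ge3$ of the first $dk$ heads to be already discovered. This has probability at most
$$2^{dk}\Big(\frac{dk}{n-1}\Big)^j\le\Big(\frac{4^ddk}{n-1}\Big)^j.$$
For a small constant $\alpha_0$, these bounds sum to $O(n^{-3})$ over $k\le\alpha_0n$.

For $\alpha_0n<k\le\alpha n$, the variable $N_k$ stochastically dominates the number of bins occupied by $dk$ uniform balls in $n$ bins. That number has mean at least $(1+2\varepsilon)k$. The bounded differences inequality gives failure probability $e^{-\Omega(n)}$, which proves the claim.

So the balls around $u$ grow by a factor $1+\varepsilon$ per layer until they exceed $\alpha n$ vertices. Stopping at $k=\lceil L^6/\varepsilon\rceil$ gives (a).

Beyond $\alpha n$, each expansion discovers in expectation at most $d(1-\alpha)n/(n-1)$ vertices, which is bounded away from $1$ from below. After $O(L)$ more layers, the expected layer size is at most $n^{-3}$. A union bound over $u$ gives (b). □

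A *particle* is a discovered, unexpanded vertex together with a real *position* $x$. Given a slope $\lambda$, expanding a particle replaces it by its children. Each revealed edge $e$ whose head is new gives a child on that head, at position $x+r(e)-\lambda$. We give a particle the *weight* $F(x)$, where $F:\mathbb R\to[0,1]$ will satisfy

$$d\,\mathbb E F(x+r-\lambda)\ge(1+\delta)F(x)\quad\text{for all }x.\tag{3}$$

**Lemma 4.2** *Assume (3), and let $Z$ be the total weight of the particles. While at most $\delta n/4-d$ vertices are discovered, an expansion does not increase $e^{-\delta Z}$ in conditional expectation.*

**Proof.** Let the expanded particle be at $x$. Each of its heads is new with conditional probability at least $1-\delta/4$. So each edge contributes a weight $Y\in[0,1]$ of conditional mean at least $(1-\delta/4)(1+\delta)F(x)/d$. We have
$$e^{-\delta Y}\le1-\delta(1-\delta/2)Y\qquad\text{and}\qquad(1-\delta/2)(1-\delta/4)(1+\delta)\ge1.$$
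Hence $e^{-\delta Y}$ has conditional mean at most $e^{-\delta F(x)/d}$. Apply this to the $d$ edges in turn. □

### 4.2 The Upper Bound

Let $\psi(z)=\ln(d\,\mathbb Ee^{zr})$, which is analytic near the real axis. For real $\theta$, the numbers $\psi'(\theta)$ and $\psi''(\theta)>0$ are the mean and variance of $r$ under the law tilted by $e^{\theta r}$.

The relative entropy of the tilted law is $\theta\psi'(\theta)-\psi(\theta)+\ln d$. It increases from $0$ to $\infty$ on $\theta\ge0$, because the top of the support is not an atom. So there is a unique $\theta_c>0$ with $\theta_c\psi'(\theta_c)=\psi(\theta_c)$. Put
$$\lambda_c=\psi'(\theta_c),\qquad\sigma^2=\psi''(\theta_c),\qquad\kappa=\frac{\pi^2\sigma^2}{2\theta_c},\qquad\chi(\theta)=\psi(\theta)-\lambda_c\theta.$$
The function $\chi$ has a nondegenerate minimum of value $0$ at $\theta_c$.

The sine weights below, and the correction $\kappa/w^2$, come from the theory of branching processes with selection or absorption [BD97, BG10, BBS13].

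**Lemma 4.3** *Let $L/(2\theta_c)\le w\le L/\theta_c$, $\varphi=\pi/w$ and $\rho\in\{1,1+\delta\}$. There are*
$$\theta=\theta_c+O(L^{-2}),\qquad\lambda=\lambda_c-\kappa/w^2+O(L^{-3})$$
*such that $f(x)=e^{\theta x}\sin(\varphi x)/\varphi$ satisfies $d\,\mathbb Ef(x+r-\lambda)=\rho f(x)$ for all $x$. Moreover,*
$$f(x)=\Theta\big(e^{\theta_cx}\min(x,w-x)\big)\quad\text{on }[0,w].\tag{4}$$
*The constants do not depend on $w$.*

**Proof.** It suffices to solve $\psi(z)-\lambda z=\ln\rho$ with $z=\theta+i\varphi$. Then $d\,\mathbb Ee^{z(x+r-\lambda)}=\rho e^{zx}$, and we take imaginary parts.

The imaginary part of the equation is satisfied by
$$\lambda=\operatorname{Im}\psi(z)/\varphi=\psi'(\theta)+O(L^{-2}).$$
The real part then reads $\psi(\theta)-\theta\psi'(\theta)+O(L^{-2})=0$, with an error that is continuous and uniform near $\theta_c$. The main term has a simple zero at $\theta_c$. So there is a root $\theta=\theta_c+O(L^{-2})$. At this root,
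$$\lambda\theta=\operatorname{Re}\psi(z)-\ln\rho=\lambda_c\theta-\sigma^2\varphi^2/2+O(L^{-3}),$$
which gives the formula for $\lambda$. Finally, (4) holds because $|\theta-\theta_c|w=o(1)$. □

We now fix $w$ by $e^{\theta_cw}=\varepsilon_0n/L^{11}$, where $\varepsilon_0>0$ is a sufficiently small constant.

**Lemma 4.4** *With probability $1-O(n^{-2})$, we have $\mu^*\ge\lambda_c-\kappa/w^2-O(L^{-3})$.*

**Proof.** Take $f$ and $\lambda$ from Lemma 4.3 with $\rho=1+\delta$. Let $f_+$ equal $f$ on $(0,w)$ and $0$ elsewhere. Let $F_0(x)$ equal $d\,\mathbb Ef_+(x+r-\lambda)$ on $(0,w)$ and $0$ elsewhere.

Steps have size at most $1$, and $f\le0$ on $[-1,0]\cup[w,w+1]$. Hence $F_0\ge(1+\delta)f_+$. Averaging this inequality shows that $F=F_0/\sup F_0$ satisfies (3).

The number $\lambda_c$ lies strictly between the extremes of the support of $r$. So for some constant $a>0$, a step from any $x\in(0,w)$ lands in $[a,w-a]$ with probability at least $a$. By (4), $F_0=\Omega(1)$ on $(0,w)$. Also by (4), both $F_0(w-1)$ and $\sup F_0$ are $\Theta(e^{\theta_cw})$. Thus $F(w-1)=\Omega(1)$, and every nonzero weight is $\Omega(e^{-\theta_cw})$.

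Fix $u$, condition on a successful search for its seeds, and put a particle at position $w-1$ on each seed. Run $J=\lceil L^4\rceil$ generations, expanding every particle in each. *Prune* every generation, including the initial one: delete the particles of weight zero, then delete particles one at a time while the total weight exceeds $5L^4+1$.

A pruned generation has $O(L^4e^{\theta_cw})$ particles. The whole process therefore discovers
$$O(L^6+L^8e^{\theta_cw})=O(L^6+\varepsilon_0\delta n)$$
vertices. For small $\varepsilon_0$, Lemma 4.2 applies throughout.

Let $Z_j$ be the weight of generation $j$ after pruning. Then $Z_0\ge5L^4$, and a pruning that lowers the weight leaves at least $5L^4$. Since $e^{-5\delta L^4}=n^{-5}$,
$$\mathbb Ee^{-\delta Z_{j+1}}\le\mathbb Ee^{-\delta Z_j}+n^{-5}.$$
So $\Pr(Z_J=0)\le(J+1)n^{-5}$.

A surviving particle gives a walk $W$ from $u$ with $|W|\ge L^4$ and $R_\lambda(W)\ge-w-O(\ln L)$. Its mean is at least $\lambda-O(L^{-3})$. With probability $1-O(n^{-2})$, every vertex starts such a walk. Concatenate these walks until a starting vertex repeats. This gives a closed walk, and hence a cycle, of mean at least $\lambda-O(L^{-3})$. □

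The next lemma rests on an idea that Ding, Sun and Wilson [DSW15] used for cycles in the complete graph: a long path of nearly optimal mean must cross a wide strip many times, and crossings are rare.

**Lemma 4.5** *With probability $1-O(n^{-2})$, every simple path $P$ satisfies*
$$R_{\mu^*}(P)\le O(L^{12})-|P|L^{-3}.$$

**Proof.** Apply Lemma 4.3 with $\rho=1$ and width $w'=w-B$, obtaining $f$ and $\lambda'$. We have $\kappa/w'^2-\kappa/w^2\ge2\kappa B/w^3$. So for a large constant $B$, the event of Lemma 4.4 implies $\lambda'\le\mu^*-L^{-3}$. It remains to show that $R_{\lambda'}(P)\le O(L^{12})$ for all simple paths $P$.

Call a simple path a *climb* if it has $R_{\lambda'}>w'-3$, while all its proper prefixes have $R_{\lambda'}\in[0,w'-3]$. Condition on the heads of all edges. Let $p_k$ be the probability that a given simple path with $k$ edges is a climb.

Let $S_k$ be a random walk from $0$ with steps $r-\lambda'$. Then $d^kf(1+S_k)$ is a martingale. Stop it when $S_k$ leaves $[0,w'-3]$. The stopped martingale is nonnegative, so by (4),
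$$\sum_kd^kp_k\le\frac{f(1)}{\min_{[w'-2,\,w'-1]}f}=O(e^{-\theta_cw}).$$

There are at most $nd^k$ simple paths with $k$ edges. So the expected number of climbs is at most some $m=\Theta(L^{11})$. Edge-disjoint paths have independent rewards. The probability that there are $j=\lceil6m\rceil$ edge-disjoint climbs is therefore at most
$$m^j/j!\le2^{-j}\le n^{-2}.$$

Now traverse $P$, ending a piece as soon as its sum $R_{\lambda'}$ leaves $[0,w'-3]$. Each completed piece either has a negative sum or is a climb. Every piece, including an unfinished last one, has sum at most $w'$. If there are fewer than $j$ edge-disjoint climbs, then $R_{\lambda'}(P)\le jw'=O(L^{12})$. □

**Theorem 4.6** *With probability $1-O(n^{-2})$, the random DMDP has $K=O(\log^{15}n)$, and value iteration converges to the optimal cycle within $O(\log^{30}n)$ iterations from every initial vector. Moreover, $\mathbb E\,T(G)=O(\log^{30}n)$.*

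**Proof.** Assume the events of Lemmas 4.1(b) and 4.5. The endpoints of any simple path are joined by a walk with at most $D=O(L)$ edges, and this walk has $R_{\mu^*}\ge-D$. If the path has $k$ edges, with $k$ a large constant times $L^{15}$, then $k>D$ and the path has $R_{\mu^*}<-D$. So it has a strict shortcut, and $K\le k$.

Theorem 3.3 gives the bound on $T(G)$. It also gives $T(G)<n(n+1)$ on the exceptional event, which therefore adds $O(1)$ to the expectation. □

### 4.3 The Lower Bound

If convergence were very fast, every vertex reachable from the optimal cycle would be reached optimally through a shallow tree hanging from the cycle. We show that shallow trees are too small for this. The first lemma adapts a Poisson count of Mathieu and Wilson [MW13].

**Lemma 4.7** *The probability that $\mu^*\le\lambda_c$ is bounded away from zero.*

**Proof.** Let $S_k$ be a random walk with steps $r-\lambda_c$, and put $m_k=d^k\Pr(S_k>0)/k$. For $k\ge2$, the expected number of $k$-cycles of mean above $\lambda_c$ is at most $2m_k$, and tends to $m_k$ as $n\to\infty$.

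Under the tilted law $\mathbb E'$ with density $d\,e^{\theta_c(r-\lambda_c)}$, the steps have mean zero. By the Berry–Esseen theorem, $S_k$ then lies in any given unit interval with probability $O(k^{-1/2})$. Hence
$$km_k=\mathbb E'\big[e^{-\theta_cS_k};\,S_k>0\big]=O(k^{-1/2}),$$
and $m=\sum_km_k$ is finite.

Choose $k_0$ with $2\sum_{k>k_0}m_k<e^{-m}/2$. The number of cycles with mean above $\lambda_c$ and length at most $k_0$ is asymptotically Poisson, with mean at most $m$. Indeed, tuples of vertex-disjoint cycles give the Poisson factorial moments. Any other tuple of distinct cycles spans more edges than vertices, so such tuples contribute $O(1/n)$. By Markov's inequality for the longer cycles, $\Pr(\mu^*\le\lambda_c)\ge e^{-m}/2-o(1)$. □

Put $y=L/(2\theta_c)$, so that $e^{\theta_cy}=\sqrt n$.

**Lemma 4.8** *With probability $1-o(1)$, every vertex reaches at least $\sqrt n$ vertices by walks with $R_{\lambda_c}\ge-y-O(\ln L)$.*

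**Proof.** Let $\theta_1<\theta_c<\theta_2$ solve $\chi(\theta)=\ln(1+\delta)$. Both are at distance $\Theta(L^{-3/2})$ from $\theta_c$. The function $F(x)=\max(e^{\theta_1x}-e^{\theta_2x},0)$ satisfies (3) with $\lambda=\lambda_c$.

Fix $u$, and put a particle at position $-1$ on each of its seeds. The total weight is $\Omega(L^{9/2})$. Expand particles of position at least $-y$, one at a time, until $\lceil\sqrt n\rceil$ have been expanded or none is left.

In the first case, the expanded vertices are the ones we want. In the second case $O(\sqrt n)$ particles remain, each of weight at most $e^{-\theta_1y}=O(n^{-1/2})$. The total weight has then fallen to $O(1)$. By Lemma 4.2 and Markov's inequality, this has probability $e^{-\Omega(L^{3/2})}$. A union bound over $u$ finishes the proof. □

For a constant $A\ge1$, put
$$\theta'=\theta_c-\frac{A\ln L}{L},\qquad\tau=\Big\lfloor\frac{L^2}{A^2\ln L}\Big\rfloor.$$
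Given an out-tree in $G$ and an integer *offset* $a\in[0,2n]$, let $S(z)=-a+R_{\lambda_c}(P_z)$, where $P_z$ is the tree path from the root to $z$.

**Lemma 4.9** *With probability $1-o(1)$, for every out-tree of depth at most $\tau$ and every offset such that $S\le0$ throughout the tree,*
$$\sum_ze^{\theta'S(z)}\le L^{O(1)}.$$
*The exponent does not depend on $A$.*

**Proof.** Fix a root $v$ and an offset $a$. First consider the complete $d$-ary tree with independent rewards. Let $U_k$ be the sum of $e^{\theta'S(z)-k\chi(\theta')}$ over the nodes $z$ of depth $k$ for which $S\le0$ along all of $P_z$.

Every term lies in $[0,1]$. Given the earlier levels, the terms are independent and have total mean at most $U_{k-1}$. Since $e^{1/(k+1)}-1\le1/k$,
$$\mathbb Ee^{U_k/(k+1)}\le\mathbb Ee^{U_{k-1}/k}\le\dots\le e.$$

Let $U_k'$ be the maximum of the same sum over the out-trees of $G$ rooted at $v$. Condition on all heads, and identify the walks from $v$ with the nodes of the $d$-ary tree. Then $(U'_k)^j$ is at most a sum of products of terms, taken over the $j$-tuples of walks that lie in a common out-tree.

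In such a tuple, distinct prefixes end in distinct edges of $G$. Its rewards therefore have the same joint law as in the $d$-ary tree. Hence $\mathbb E(U'_k)^j\le\mathbb EU_k^j$ for all $j$, and so $\mathbb Ee^{U_k'/(k+1)}\le e$.

Thus $U_k'\le3(k+1)L$, except with probability $O(n^{-3})$. Take a union bound over the $O(n^2L^2)$ choices of $v$, $a$ and $k\le\tau$. The lemma follows by summing over $k$, since $\tau\chi(\theta')=O(\ln L)$ with a constant independent of $A$. □

**Theorem 4.10** *With probability bounded away from zero, $T(G)=\Omega(\log^2n/\log\log n)$. Hence $\mathbb E\,T(G)=\Omega(\log^2n/\log\log n)$.*

**Proof.** Assume the events of Lemmas 4.4 and 4.7–4.9 and of Theorem 4.6. Suppose that $T(G)\le\tau$. Let $C$ be the optimal cycle, so that $|C|\le K=O(L^{15})$, and fix $u\in C$.

For $z$ reachable from $u$, let $g(z)$ be the maximum of $R_{\mu^*}$ over $u$-$z$ walks. It is attained by a simple path, so $|g(z)|\le n$. Call a $z$-$z'$ edge $e$ *tight* if $g(z')=g(z)+r(e)-\mu^*$. All edges of a maximizing walk are tight.

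Fix $z$, and prepend laps of $C$ to a maximizing $u$-$z$ walk until it has some length $t\ge\tau$. Start value iteration with value $0$ at $z$ and sufficiently negative values elsewhere. The history walk of $u$ at iteration $t$ is then a maximizing $u$-$z$ walk. Its first $t-\tau+1$ edges lie on $C$, because $T(G)\le\tau$. So $z$ is reached from $C$ by fewer than $\tau$ tight edges.

Breadth-first search from $C$ along tight edges therefore covers all reachable vertices by $|C|$ out-trees of depth less than $\tau$. Let $g^*=\max g$, and give the tree rooted at $v$ the offset $a=\lceil g^*-g(v)\rceil$. A vertex $z$ at depth $k$ in this tree has
$$S(z)=-a+g(z)-g(v)-k(\lambda_c-\mu^*).$$
By Lemmas 4.4 and 4.7, $0\le k(\lambda_c-\mu^*)\le\tau\cdot O(L^{-2})\le1$. Hence
$$g(z)-g^*-2\le S(z)\le0.$$
By Lemma 4.9, the sum of $e^{\theta'S(z)}$ over all the trees is at most $L^{O(1)}$.

Now apply Lemma 4.8 at a vertex where $g=g^*$. Since $\mu^*\le\lambda_c$, at least $\sqrt n$ vertices have $g(z)\ge g^*-y-O(\ln L)$. So the same sum is at least
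$$\sqrt n\,e^{-\theta'y}L^{-O(1)}=L^{A/(2\theta_c)-O(1)}.$$
Neither $O(1)$ depends on $A$, so a large $A$ gives a contradiction. Thus $T(G)>\tau$. □

## 5 Discussion

The convergence time of value iteration on DMDPs is $(1+o(1))n^2$ in the worst case and $(\log n)^{\Theta(1)}$ in expectation on sparse random graphs. Both upper bounds come from the shortcut length. Neither needs a gap between the best and the second best cycle. As in [Mad02], they concern the optimal cycle, and vertices off the cycle may settle later.

We have not determined the exponent on random graphs, and $30$ is unlikely to be sharp. The cycle lengths found in [DSW15] suggest an exponent near $3$, but we have no proof of this. Our lower bound concerns lasting convergence from the worst initial values. It leaves open whether the optimal cycle first appears sooner from a fixed start, such as the zero vector.
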